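# Causal Mediation Analysis with Continuous Treatments without Mediator Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric mediation analysis assumes that a mediator value arising at one treatment level can also arise at the other. This fails when the treatment moves the support of the mediator, and it fails in practice when there are many mediators. We determine what can be learned without the assumption when the treatment is continuous. Exactly one linear decomposition of the total effect survives, namely the cumulative effects of Kawakami and Tian (2026). With $d$ Gaussian mediators of known law, its direct effect can be estimated consistently if and only if $n/d\to\infty$. Every other decomposition, including the natural effects, requires a sample size exponential in $d$, and we find the exponent. For general mediators, we replace positivity by an upper bound $B$ on the envelope of the mediator densities and let the outcome regression depend arbitrarily on mediators and covariates. If this regression is $s$-smooth in the treatment and the treatment and mediator laws are known, the minimax rate is $(B^2/n)^{\min\{(s-1)/(2s),\,1/3\}}$. A multiply robust estimator based on matching treatment levels attains it. For $s\ge3$, we also find the minimax rate when all three nuisance functions are estimated. It shows that the usual product form of the remainder is unattainable without positivity.

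## 1. Introduction

Mediation analysis asks how much of the effect of a treatment on an outcome is transmitted by an intermediate variable. The standard answer is given by the natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001). Tchetgen Tchetgen and Shpitser (2012) constructed multiply robust estimators of these effects for a binary treatment. For a continuous treatment, Huber et al. (2020) and Huang et al. (2022) use weighting, and Singh et al. (2021) use kernel embeddings. Xu, Sani, Shpitser and Ghassami (2021) obtain a multiply robust and asymptotically normal estimator by kernel smoothing; see also Zenati et al. (2025).

This work relies on *mediator positivity*: the mediator values produced by one dose must also occur at the other. Xu et al. take the mediator density to be bounded away from zero, and they name overlap and high-dimensional mediators among the remaining difficulties. The two difficulties are linked. If the treatment shifts each of many mediators, their joint laws at two doses are nearly singular, much as D'Amour et al. (2021) describe for covariates. Randomizing the treatment does not help. Moreover, the assumption is least plausible when the treatment has a strong effect on the mediator, which is when mediation is of most interest.

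A continuous treatment allows comparisons between nearby doses. Knafl et al. (2017) define instantaneous direct and indirect effects. Kawakami and Tian (2026) integrate them into cumulative effects, which they identify through the usual mediation formula. It is known that derivatives need less overlap than contrasts (Rothenhäusler and Yu, 2019). Zhang et al. (2024) and Zhang and Chen (2025) use this for dose-response curves, under a further restriction such as additive confounding. The classical theory of average derivatives requires a square-integrable score or Riesz representer (Newey and Stoker, 1993; Hirshberg and Wager, 2021), which need not exist when supports move. These results do not say which decompositions can be learned without mediator positivity, or how accurately.

In this paper, we answer both questions.

1. We give the minimax rate for the cumulative direct effect when the mediator density has no lower bound and no smoothness. The rate stops improving at three derivatives in the dose, where it equals $(B^2/n)^{1/3}$ (Theorem 2). The dimension of the mediator enters only through $B$.
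2. We give the minimax rate when the three nuisance functions are replaced by arbitrary estimates of given accuracy (Theorem 3). Multiple robustness survives, but a second-order remainder does not.
3. We show that the choice of estimand is forced. Every other linear decomposition is unidentified without positivity, and is exponentially hard to estimate with many mediators even when positivity holds (Theorem 4).

Section 2 sets up the problem, Section 3 constructs the estimator, and Section 4 gives the minimax results. Section 5 treats high-dimensional mediators, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2. Mediation Analysis

We observe i.i.d. copies of $O=(X,A,M,Y)$. The treatment $A$ and outcome $Y$ are real. The covariates $X$ and mediator $M$ take values in arbitrary standard Borel spaces. We compare two doses, which we rescale to be $0$ and $1$. Write $M^{(t)}$ and $Y^{(t,m)}$ for the potential variables, and fix constants $L\ge2$ and $s>1$.

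**Assumption 1 (Identification Assumptions).**

1. **Consistency.** $M=M^{(A)}$ and $Y=Y^{(A,M)}$.
2. **Exchangeability.** $M^{(t)}$ is a measurable function of $(t,X,\varepsilon_M)$ and $Y^{(t,m)}$ is a measurable function of $(t,m,X,\varepsilon_Y)$, where $A,\varepsilon_M,\varepsilon_Y$ are mutually independent given $X$.
3. **Treatment positivity.** The treatment density satisfies $1/L\le f(t\mid x)\le L$ for $t\in[0,1]$.

Part 3 can be enforced by design. Following Xu et al., we use three nuisance functions. The first is $\lambda(t,x)=1/f(t\mid x)$. The second, $\alpha(t,m,x)$, is the density of $M^{(t)}$ given $X=x$ with respect to a $\sigma$-finite measure $\mu$. The third is $\gamma(t,m,x)=\mathbb E[Y^{(t,m)}\mid X=x]$. The mediation surface is

$$
\psi_0(t,t')=\mathbb E\big[Y^{(t,M^{(t')})}\big]=\mathbb E\int\gamma(t,m,X)\,\alpha(t',m,X)\,\mu(dm).
$$

The average causal effect is $ACE=\psi_0(1,1)-\psi_0(0,0)$, and the natural direct effect is $NDE=\psi_0(1,0)-\psi_0(0,0)$.

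Assumption 1 gives $\mathbb E[Y\mid A,M,X]=\gamma(A,M,X)$. Hence the data determine $\gamma(t,m,x)$ only where $\alpha(t,m,x)>0$, whereas $\psi_0(t,t')$ uses it where $\alpha(t',m,x)>0$.

**Assumption 2 (Regularity Conditions).** We have $|Y^{(t,m)}|\le1$ and $\gamma\in\Gamma_s$. Here $\Gamma_s$ consists of the measurable functions bounded by one with the following property. For every $(m,x)$, the derivatives in $t\in[0,1]$ of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

No regularity in $(m,x)$ is required. The smoothness assumed by Xu et al. corresponds to $s=3$. Throughout, a dot denotes $\partial/\partial t$, and

$$
\int u=\mathbb E\int_0^1\!\!\int u(t,m,X)\,\mu(dm)\,dt,\qquad \|u\|_q^2=\int u^2q,\qquad \beta=\min(s,3)-1,\qquad \kappa=\frac{\beta}{\beta+1}.
$$

### 2.1 Cumulative Direct and Indirect Effects

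The cumulative natural direct effect of Kawakami and Tian (2026) is

$$
\theta_0=\int_0^1\partial_1\psi_0(t,t)\,dt=\int\dot\gamma\,\alpha. \tag{1}
$$

It adds up the natural direct effects of small increases in dose, allowing the mediator to respond between increases. The cumulative indirect effect is $ACE-\theta_0$, which equals $\int_0^1\partial_2\psi_0(t,t)\,dt$ when $\psi_0$ is continuously differentiable. If $\psi_0$ is additive in its two arguments, these are the natural effects. The ACE does not involve the mediator and can be estimated by existing methods when the dose-response curve is smooth (Kennedy et al., 2017). We therefore focus on $\theta_0$.

Some condition on the mediator is needed. If $M=A$, then $\gamma=0$ and $\gamma=t-m$ cannot be told apart. We use the following upper bound.

**Assumption 3 (Mediator Envelope).** For a number $B\ge4$,

$$
S(\alpha):=\mathbb E\int\operatorname*{ess\,sup}_{t\in[0,1]}\alpha(t,m,X)\,\mu(dm)\le B.
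$$

**Remark on the interpretation of Assumption 3.** The inner integral is the Shtarkov (1987) sum of the family of mediator laws. It measures how many doses the mediator can distinguish, and it does not depend on the choice of $\mu$.

- If $M$ takes $K$ values, then $S(\alpha)\le K$.
- If $\mu$ is finite, then $S(\alpha)\le\mu(\mathcal M)\sup\alpha$, where $\mathcal M$ is the mediator space. In particular, $S(\alpha)$ is finite under the conditions of Xu et al.
- If $\alpha$ is absolutely continuous in $t$ with Fisher information $\mathcal I(t,x)$, then $\sup_t\alpha\le\alpha|_{t=0}+\int_0^1|\dot\alpha|\,dt$ and the Cauchy–Schwarz inequality give

$$
S(\alpha)\le1+\mathbb E\int_0^1\sqrt{\mathcal I(t,X)}\,dt. \tag{2}
$$

By (2), $S(\alpha)=O(\sqrt d)$ for $d$ conditionally independent mediators with bounded information. The assumption allows $\alpha$ to be discontinuous, and it allows the supports of $M^{(0)}$ and $M^{(1)}$ to be disjoint. $\diamond$

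## 3. Mediation Analysis without Mediator Positivity

Neither the ratio $\alpha(t',m,x)/\alpha(t,m,x)$ nor the score $\dot\alpha/\alpha$ need exist under these assumptions. We instead match each dose with another dose that produces the same mediator value, and use the slope between the two. Distant partners cause bias, and close partners cause variance. Since the available doses may form an arbitrary measurable set, the matching has to adapt to that set.

**Matching Weights.** Let $q(t,m,x)\ge0$ satisfy $\int q\le1$ and $S(q)\le B$. Choose a bandwidth $h\in(0,1]$ and put $\epsilon=h^2/B$. Fix $(m,x)$, let $b=\operatorname{ess\,sup}_tq(t,m,x)$, and suppose $0<b<\infty$. Define

$$
G(t)=\frac1b\int_0^tq(u,m,x)\,du,
$$

and let $\omega(I)$ be the increment of $G$ over an interval $I$.

1. Starting from $0$, cut $[0,1]$ into consecutive cells. End each cell $I$ as soon as $|I|\,\omega(I)=\epsilon$. The last cell may fall short of this value.
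2. Call a cell *matched* if $\omega(I)\ge\epsilon$. Only the last cell can be unmatched.
3. In a matched cell, set $\sigma(t)=G^{-1}\{G(t)\pm\omega(I)/2\}$, where $G^{-1}$ is the generalized inverse. Use the plus sign when $G(t)$ is below the midpoint of $G(I)$, and the minus sign otherwise.
4. At points of matched cells where $q>0$, set

$$
w_q(t,m,x)=\frac{2}{t-\sigma(t)}.
$$

At all other points, including those with $b\in\{0,\infty\}$, set $\sigma(t)=t$ and $w_q=0$.

The ingredients have precedents. Lu et al. (2001) pair similar units that received different doses. Partitions that balance length against mass go back to Birman and Solomyak (1967). The exchange of two halves by quantiles appears in optimal transport with repulsive costs (Colombo et al., 2015).

**Estimation Procedure.** Obtain $\hat\gamma,\hat\alpha,\hat\lambda$ from an independent sample. Put $w=w_{\hat\alpha}$ and $\hat\eta(t,x)=\int\dot{\hat\gamma}(t,m,x)\hat\alpha(t,m,x)\,\mu(dm)$. Define

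$$
\begin{aligned}
U(O)={}&\mathbb 1(0\le A\le1)\,\hat\lambda(A,X)\Big[w(A,M,X)\{Y-\hat\gamma(A,M,X)\}+\dot{\hat\gamma}(A,M,X)-\hat\eta(A,X)\Big]\\
&+\int_0^1\hat\eta(t,X)\,dt,
\end{aligned}
$$

and let

$$
\hat\theta_h=\frac1n\sum_{i=1}^nU(O_i).
$$

We write $\hat\theta_{\rm reg}$ for the same estimator with $w$ replaced by zero. By the triangle inequality, the risk bounds below also hold for cross-fitted averages over a fixed number of folds.

## 4. Minimax and Asymptotic Analysis

In this section, the constants $C$ and the constants implicit in $\asymp$ depend only on $s$ and $L$. In particular, they do not depend on $B$ or on the spaces of $M$ and $X$.

The first result says that accurate prediction of the outcome is enough to recover the cumulative direct effect.

**Theorem 1.** *Under Assumption 3, all $\gamma_1,\gamma_2\in\Gamma_s$ satisfy*

$$
\int|\dot\gamma_1-\dot\gamma_2|\,\alpha\le C\big(B\,\|\gamma_1-\gamma_2\|_\alpha\big)^{\kappa}.
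$$

*In particular, $\theta_0$ is identified under Assumptions 1–3.*

The norm on the right involves only combinations of dose and mediator that occur in the data. For Lebesgue measure, the classical interpolation inequality has exponent $(s-1)/s$. Theorem 1 retains this exponent for arbitrary weights up to $s=3$. The examples in the proof of Theorem 2 show that it cannot exceed $2/3$ for any $s$.

We now treat the nuisance estimators as fixed functions.

**Assumption 4 (Nuisance Estimators).** We have $\hat\gamma\in\Gamma_s$ and $1/L\le\hat\lambda\le L$, and $\hat\alpha$ is a conditional density with $S(\hat\alpha)\le B$. Moreover,

$$
\|\hat\gamma-\gamma\|_\alpha\le r_\gamma,\qquad \int\big(\sqrt{\hat\alpha}-\sqrt\alpha\big)^2\le r_\alpha^2,\qquad \|\hat\lambda/\lambda-1\|_\alpha\le r_\lambda.
$$

These errors are averaged over doses. The mediator density is assessed in Hellinger distance, so its support need not be estimated correctly.

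**Proposition 1.** *Let $W=B/h+Br_\alpha/h^2$. Under Assumptions 1–4,*

$$
|\mathbb E\hat\theta_h-\theta_0|\le C\Big\{h^\beta+(r_\alpha+r_\lambda)\min\Big(\frac{Br_\gamma}{h^2},\,W\Big)+r_\alpha r_\lambda\Big\},\qquad \operatorname{var}(\hat\theta_h)\le\frac{CW^2}{n},
$$

*and $\mathbb E|\hat\theta_{\rm reg}-\theta_0|\le C\{(Br_\gamma)^\kappa+r_\alpha r_\lambda+n^{-1/2}\}$.*

The estimator is therefore multiply robust. For example, fix $B$ and take $h=n^{-1/6}$. Then $\hat\theta_h$ is consistent whenever any two of the three errors are $o_P(n^{-1/3})$, even if the third nuisance estimator is inconsistent.

To study optimality, we use the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Let $\mathcal P(\hat\gamma,\hat\alpha,\hat\lambda)$ be the set of models satisfying Assumptions 1–4, and define

$$
R_n(B;r_\gamma,r_\alpha,r_\lambda)=\sup_{\hat\gamma,\hat\alpha,\hat\lambda}\ \inf_{\tilde\theta}\ \sup_{\mathcal P(\hat\gamma,\hat\alpha,\hat\lambda)}\mathbb E|\tilde\theta-\theta_0|.
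$$

The outer supremum also ranges over the spaces of $M$ and $X$. The estimator $\tilde\theta$ may use the $n$ observations, the nuisance estimators and all the constants.

**Theorem 2.** *For every $s>1$, $B\ge4$ and $r_\gamma\ge n^{-1/2}$,*

$$
R_n(B;r_\gamma,0,0)\asymp\min\Big\{1,\ \Big(\frac{B^2}{n}\Big)^{\min\{\frac{s-1}{2s},\,\frac13\}}\Big\}.
$$

*The lower bound holds even when there are no covariates, $\mu$ is a probability measure, and $\alpha\le B$ everywhere.*

The choice $\hat\gamma=0$, $r_\gamma=1$ places no restriction on $\gamma$ beyond Assumption 2. Thus this rate needs no model for how the outcome depends on the mediator.

For the case in which all nuisance functions are estimated, define

$$
F(u,v)=\min\big\{(Bu)^{2/3},\ (Bv)^{2/3},\ (Buv)^{1/2}\big\}.
$$

**Theorem 3.** *Let $s\ge3$, $B\ge4$, $r_\gamma\in[n^{-1/2},1]$ and $r_\alpha,r_\lambda\in[0,1]$. Then*

$$
R_n(B;r_\gamma,r_\alpha,r_\lambda)\asymp\min\Big\{1,\ \Big(\frac{B^2}{n}\Big)^{1/3}+F(r_\gamma,r_\alpha)+F(r_\gamma,r_\lambda)+r_\alpha r_\lambda\Big\}.
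$$

**Remark on the interpretation of Theorem 3.** Under positivity, the remainder of Xu et al. consists of three pairwise products of nuisance errors. Theorem 3 has the same three pairs, but only $r_\alpha r_\lambda$ remains a product. Suppose that $B$ is fixed and all three errors equal $r$. The bound for the regression estimator is then $r^{2/3}$. Matching improves the nuisance contribution to $r$, and no estimator improves it further. In particular, a remainder of order $r^2$ is impossible. $\diamond$

With undersmoothing, Wald intervals remain valid. Let $\hat V$ be the sample variance of $U(O_1),\dots,U(O_n)$. In the next result, the model and $B$ may change with $n$.

**Proposition 2.** *Suppose that Assumptions 1–3 hold, that Assumption 4 holds with probability tending to one, and that $\operatorname{var}(Y\mid A,M,X)\ge1/L$. Suppose also that $h\to0$, $r_\alpha\to0$, $nh^2/B^2\to\infty$, and*

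$$
\sqrt n\,h\,\big\{h^\beta+Bh^{-2}r_\gamma(r_\alpha+r_\lambda)+r_\alpha r_\lambda\big\}\to0.
$$

*Then $\sqrt{n/\hat V}\,(\hat\theta_h-\theta_0)$ converges in distribution to $\mathcal N(0,1)$.*

## 5. High-Dimensional Mediators

We now ask whether another decomposition could have served. Let $\phi$ be a continuous linear functional on $C^1([0,1]^2)$. We call $\phi$ a *direct effect* if it satisfies two requirements:

- $\phi(u)=u(1,1)-u(0,0)$ whenever $u(t,t')$ does not depend on $t'$;
- $\phi(u)=0$ whenever $u(t,t')$ does not depend on $t$.

The corresponding indirect effect is $ACE-\phi(\psi_0)$. Examples include the NDE, the total direct effect $u(1,1)-u(0,1)$, averages of the two, and sums of natural direct effects along a finite grid of doses. Another is $\phi_0(u)=\int_0^1\partial_1u(t,t)\,dt$, which gives $\theta_0$.

Let $T_\delta=\{(t,t')\in[0,1]^2:|t-t'|\le\delta\}$. Define the *reach* of $\phi$ as

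$$
\delta_\phi=\inf\{\delta>0:\ \phi(u)=0\text{ for every }u\text{ that vanishes on }T_\delta\}.
$$

The NDE has reach one. Consider the model with no covariates in which

$$
A\sim\mathrm{Uniform}[0,1],\qquad M^{(t)}\sim\mathcal N(t\mathbf 1_d,I_d), \tag{3}
$$

and the outcome is subject only to Assumptions 1 and 2. Here the mediator density is known and positive everywhere. Let $R_{n,d}(\phi)$ be the minimax mean absolute error for $\phi(\psi_0)$.

**Theorem 4.** *Fix $s>1$, and let $d\to\infty$ with $n=n_d$.*

1. *For every continuous linear $\phi$, if $\limsup d^{-1}\log n<\delta_\phi^2/2$, then $\liminf R_{n,d}(\phi)>0$. If $\liminf d^{-1}\log n>\delta_\phi^2/2$, then $R_{n,d}(\phi)\to0$.*
2. *The only direct effect with reach zero is $\phi_0$. Every other direct effect is unidentified under Assumptions 1–3 for some finite $B$, even among models with smooth surfaces.*
3. *$R_{n,d}(\phi_0)\to0$ if and only if $n/d\to\infty$.*

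Thus the NDE requires $e^{d/2+o(d)}$ observations, while the threshold for $\theta_0$ is of order $d$. A fixed grid of intermediate doses reduces the exponent but does not remove it. The contrast parallels that between importance sampling (Chatterjee and Diaconis, 2018) and path sampling (Gelman and Meng, 1998). Here the lower bound applies to every estimator.

A polynomial sample size still suffices when the mediator law must be learned nonparametrically.

**Corollary 1.** *Let $s\ge3$. Replace the mean $t\mathbf 1_d$ in (3) by an unknown curve $\vartheta(t)$ whose coordinates are $1$-Lipschitz and bounded by one. There is an estimator based on $2n$ observations whose mean absolute error for $\theta_0$ is at most $C(d^3/n)^{2/9}$, uniformly over this model.*

In both models the dose-response curve is $(L+\sqrt d)$-Lipschitz. Local averages therefore estimate the ACE with error $O\{(\sqrt d/n)^{1/3}\}$, and the upper bounds for $\theta_0$ extend to the cumulative indirect effect.

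## 6. Discussion

With a continuous treatment, the total effect can be decomposed without mediator positivity, and among linear decompositions this can be done in only one way. The table compares the two settings for a scalar treatment and $s=3$.

| | With positivity (Xu et al., 2021) | Without positivity |
|---|---|---|
| Target | Natural effects | Cumulative effects |
| Mediator density | Bounded above and below, smooth in the dose | Integrable envelope |
| Weights | Kernel times a density ratio | Inverse distance to a matched dose |
| Rate | $n^{-2/5}$ | $(B^2/n)^{1/3}$, minimax |
| Nuisance terms | Three pairwise products | $F(r_\gamma,r_\alpha)+F(r_\gamma,r_\lambda)+r_\alpha r_\lambda$, minimax |

Several limitations remain. Cumulative and natural effects generally differ when treatment and mediator interact. We still assume cross-world independence and treatment positivity, and we treat only scalar treatments. The rates in Section 4 are worst-case rates, and a mediator law with a square-integrable score can permit faster estimation. The optimal bandwidth in Theorem 3 uses bounds on the nuisance errors. For $s<3$, Proposition 1 bounds the effect of those errors, but we do not claim that the bound is sharp.

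---

# Supplementary Material

## S1. Proofs

We begin with two lemmas. The first underlies the upper bounds for $\theta_0$, and the second underlies all lower bounds.

**Lemma 1.** *Let $q\ge0$ satisfy $\int q\le1$ and $S(q)\le B$, and let $h\in(0,1]$. Up to $q$-null sets, the map $\sigma$ of Section 3 is an involution that preserves the measure with density $q$. Moreover,*

$$
\|w_q\|_\infty\le\frac{4B}{h^2},\qquad \|w_q\|_q\le\frac{6B}{h}. \tag{4}
$$

*If $g$ is a difference of two members of $\Gamma_s$, and $0\le v\le1$ satisfies $v\circ\sigma=v$ for $q$-almost every point, then*

$$
\Big|\int(w_qg-\dot g)\,v\,q\Big|\le Ch^\beta. \tag{5}
$$

*Proof.* The points with $b\in\{0,\infty\}$ carry no mass, so fix $(m,x)$ with $0<b<\infty$. The function $G$ is nondecreasing and $1$-Lipschitz. Every complete cell therefore has length at least $\sqrt\epsilon$, and the construction terminates. The cell endpoints are first hitting times of continuous, jointly measurable functions, so $\sigma$ is jointly measurable.

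The map $G$ sends $q\,dt/b$ to Lebesgue measure on $[0,G(1)]$, and $G^{-1}\{G(t)\}=t$ for $q$-almost every $t$. In the coordinate $G$, the map $\sigma$ exchanges the two halves of each matched cell by translation. This proves the first claim.

For $q$-almost every $t$ in a matched cell $I$,

$$
\omega(I)/2\le|t-\sigma(t)|\le|I|.
$$

The left inequality holds wherever $w_q\ne0$, because $G$ is $1$-Lipschitz. Hence $|w_q|\le4/\omega(I)\le4/\epsilon$, which is the first bound in (4).

A cell has mass $b\,\omega(I)$. A complete cell has $1/\omega(I)=|I|/\epsilon$, and a matched last cell has $1/\omega(I)\le1/\epsilon$. Every cell has $|I|\,\omega(I)\le\epsilon$. Therefore

$$
\begin{aligned}
\int_0^1w_q^2\,q\,dt&\le16b\sum_{I\text{ matched}}\frac1{\omega(I)}\le\frac{32b}{\epsilon},\\
\int_0^1(t-\sigma)^2q\,dt&\le b\sum_I\omega(I)|I|^2\le b\epsilon,\\
\int_0^1\mathbb 1(\sigma=t)\,q\,dt&\le b\epsilon.
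\end{aligned}
$$

Integrate over $(m,x)$ and use $S(q)\le B$ and $\epsilon=h^2/B$. This gives the second bound in (4), together with

$$
\int(t-\sigma)^2q\le h^2,\qquad \int\mathbb 1(\sigma=t)\,q\le h^2. \tag{6}
$$

For (5), the set $\{\sigma=t\}$ contributes at most $2Lh^2$. On its complement, $\sigma$ preserves $vq$. We may therefore average the integrand over $t$ and $\sigma=\sigma(t)$, which replaces it by

$$
\frac{g(t)-g(\sigma)}{t-\sigma}-\frac{\dot g(t)+\dot g(\sigma)}2.
$$

This expression vanishes for polynomials of degree at most two. Subtract from $g$ its Taylor polynomial of degree $\lceil\beta\rceil\le2$ at $t$. Between $t$ and $\sigma$, the derivative of the remainder is at most $2L|t-\sigma|^\beta$ in absolute value. The displayed expression is thus at most $4L|t-\sigma|^\beta$ in absolute value. Since $\beta\le2$ and $\int q\le1$, Hölder's inequality and (6) give (5). $\square$

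In the lower bounds, $A$ is supported on $[0,1]$ and $Y^{(t,m)}\in\{-1,1\}$ has conditional mean $\gamma$. Generating $M$ and $Y$ from independent uniform errors turns each triple $(f,\alpha,\gamma)$ used below into a model satisfying Assumption 1.

**Lemma 2.** *Consider a null model with target value $0$, and a prior on models that all have the same target value $\Delta$. If the null and mixture laws of the sample are within total variation distance $1/2$, then the minimax mean absolute error is at least $|\Delta|/4$. The distance condition holds in each of the following cases.*

*(a) There is a single alternative with regression $\gamma$, and the null has regression zero. The two models share $f=1$, $\alpha$ and the law of $X$, and $n\|\gamma\|_\alpha^2\le1/2$.*

*(b) In all models $X$ is uniform on $[0,1]$. The alternatives are indexed by independent fair signs, one for each of $N\ge2n^2$ disjoint intervals of equal length. Within an interval, the law of $O$ given $X$ depends only on that interval's sign, and its average over the sign is the null law. Outside the intervals it is the null law.*

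*Proof.* The null risk and the average risk under the prior sum to at least $|\Delta|(1-\mathrm{TV})$. This gives the first claim. In (a), the chi-squared divergence between the sample laws is $(1+\|\gamma\|_\alpha^2)^n-1\le1$, so $\mathrm{TV}\le1/2$. In (b), the two laws agree conditionally on $X_1,\dots,X_n$ unless two observations fall in the same interval. That event has probability at most $n^2/N$. $\square$

### S1.1 Proof of Theorem 1

Let $g=\gamma_1-\gamma_2$. Apply Lemma 1 with $v=1$, first to $q=\alpha\mathbb 1(\dot g>0)$ and then to $q=\alpha\mathbb 1(\dot g<0)$. Both are bounded by $\alpha$, so they satisfy its hypotheses. By (4), (5) and the Cauchy–Schwarz inequality,

$$
\int|\dot g|\,\alpha\le Ch^\beta+\frac{12B\|g\|_\alpha}{h}\qquad\text{for all }h\in(0,1].
$$

If $0<B\|g\|_\alpha\le1$, take $h=(B\|g\|_\alpha)^{1/(\beta+1)}$. If $\|g\|_\alpha=0$, let $h\to0$. In the remaining case, use $|\dot g|\le2L$.

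Two models with the same observed law have the same law of $X$, the same $\alpha$ almost everywhere, and $\|\gamma_1-\gamma_2\|_\alpha=0$. By (1), they have the same $\theta_0$. $\square$

### S1.2 Proof of Proposition 1

Put $g=\gamma-\hat\gamma$ and $\rho=\hat\lambda/\lambda$. Taking conditional expectations gives

$$
\mathbb EU=\int\rho\,(wg+\dot{\hat\gamma})\,\alpha-\int(\rho-1)\,\dot{\hat\gamma}\,\hat\alpha.
$$

Subtracting (1), we obtain

$$
\mathbb EU-\theta_0=\underbrace{\int(wg-\dot g)\,\alpha}_{E_1}+\underbrace{\int(\rho-1)\,wg\,\alpha}_{E_2}+\underbrace{\int(\rho-1)\,\dot{\hat\gamma}\,(\alpha-\hat\alpha)}_{E_3}.
$$

**Variance.** Write $\sqrt\alpha=\sqrt{\hat\alpha}+(\sqrt\alpha-\sqrt{\hat\alpha})$. By (4),

$$
\|w\|_\alpha\le\|w\|_{\hat\alpha}+\|w\|_\infty r_\alpha\le6W.
$$

The density $f$ and all factors of $U$ other than $w$ are bounded, and $W\ge1$. Hence $\operatorname{var}(U)\le CW^2$.

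**Terms $E_2$ and $E_3$.** Let $W_*=\min(Br_\gamma/h^2,W)$. Since $|g|\le2$, we have $\|wg\|_\alpha\le CW_*$, and so $|E_2|\le Cr_\lambda W_*$. The function $\rho$ does not depend on $m$, so $\|\rho-1\|_{\hat\alpha}=\|\rho-1\|_\alpha$. Factoring $\alpha-\hat\alpha$ as a difference of squares then gives $|E_3|\le2Lr_\lambda r_\alpha$.

**Term $E_1$.** The matching preserves $\hat\alpha$, and it need not preserve $\alpha$. We extract a part of $\alpha$ that it does preserve. On $\{\hat\alpha>0\}$, let

$$
\ell=\alpha/\hat\alpha,\qquad v=\min(1,\ell,\ell\circ\sigma).
$$

Put $e=\alpha-v\hat\alpha$ on this set and $e=\alpha$ elsewhere. Then $0\le e\le\alpha$. Since $v$ is $\sigma$-invariant, (5) gives

$$
|E_1|\le Ch^\beta+\int|wg|\,e+\Big|\int\dot g\,e\Big|. \tag{7}
$$

On $\{\hat\alpha>0\}$ we have

$$
0\le\sqrt\ell-\sqrt v\le|\sqrt\ell-1|+|\sqrt{\ell\circ\sigma}-1|.
$$

The two terms on the right have the same $\|\cdot\|_{\hat\alpha}$ norm. On $\{\hat\alpha=0\}$ we have $\alpha=(\sqrt\alpha-\sqrt{\hat\alpha})^2$. It follows that $\int(\sqrt\alpha-\sqrt{v\hat\alpha})^2\le4r_\alpha^2$. Because $e\le2\sqrt\alpha\,(\sqrt\alpha-\sqrt{v\hat\alpha})$, we obtain

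$$
\int|u|\,e\le4r_\alpha\|u\|_\alpha\qquad\text{for every }u. \tag{8}
$$

The middle term of (7) is therefore at most $Cr_\alpha W_*$.

We bound the last term of (7) in two ways. First, (8) gives the bound $8Lr_\alpha\le Cr_\alpha W$. Second, Lemma 1 applies to $q=e$, with its own weights $w_e$. Together with (8), it gives

$$
\Big|\int\dot g\,e\Big|\le Ch^\beta+\frac{4B}{h^2}\int|g|\,e\le Ch^\beta+\frac{16Br_\alpha r_\gamma}{h^2}.
$$

Thus $|E_1|\le C(h^\beta+r_\alpha W_*)$, which proves the bias bound.

For $\hat\theta_{\rm reg}$, the same decomposition holds with $w=0$. Then $E_2=0$, Theorem 1 bounds $E_1$, and $U$ is bounded. $\square$

### S1.3 Proof of Theorem 2

**Upper bound.** If $B^2>n$, use the estimator $0$ and the bound $|\theta_0|\le L$. Otherwise, Proposition 1 bounds the risk by $C\{h^\beta+B/(h\sqrt n)\}$. Take $h=(B/\sqrt n)^{1/(\beta+1)}$.

**Lower bound.** We use two constructions. In both, there are no covariates, $f=1$, and $\mu$ is the uniform probability on $K$ labels. We take $\hat\alpha=\alpha$, $\hat\lambda=1$ and $\hat\gamma=0$, and the null has $\gamma=0$. It suffices to find $\gamma\in\Gamma_s$ with $\|\gamma\|_\alpha^2\le1/(2n)$ and a large target value. Such an alternative satisfies Assumption 4, and Lemma 2(a) applies. Below, $c>0$ is a sufficiently small constant depending on $s$.

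*The exponent $1/3$.* Let $p=\min\{1,(B^2/n)^{1/3}\}$ and $K=4\lfloor B/(4p)\rfloor$, so that $B/(2p)\le K\le B/p$. Divide $[0,1]$ into $K$ equal bins with centers $t_j$. Pair the first quarter of $[0,1]$ with the third, and the second with the fourth.

At dose $t$, with probability $p$, let $M$ be the label of the bin containing $t$. Otherwise let $M$ be uniform on the bins in the quarter paired with that of $t$. Then $\alpha\le\max(pK,4)\le B$. A dose that produces label $j$ is either in bin $j$ or at distance at least $1/4$ from $t_j$.

Choose a smooth $\chi$ with $\chi(u)=u$ for $|u|\le1/8$ and $\chi(u)=0$ for $|u|\ge1/4$. Put $\gamma(t,j)=c\chi(t-t_j)$. Then $\gamma\in\Gamma_s$, and

$$
\theta_0=cp,\qquad \|\gamma\|_\alpha\le\frac{c\sqrt p}{2K}\le\frac{cp^{3/2}}B\le\frac c{\sqrt n}.
$$

*The exponent $(s-1)/(2s)$.* Let $K=\lfloor B\rfloor$ and $N=\lceil(\sqrt n/B)^{1/s}\rceil$. Put $M^{(t)}=\lfloor NKt\rfloor\bmod K$, so that $\alpha\le K\le B$. Define

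$$
\gamma(t,j)=cN^{-s}\sin\Big[2\pi\Big\{Nt-\frac{j+1/2}K\Big\}\Big]\in\Gamma_s.
$$

Where $\alpha>0$, the argument of the sine is within $\pi/K\le\pi/4$ of a multiple of $2\pi$. Hence

$$
\theta_0\ge cN^{1-s},\qquad \|\gamma\|_\alpha\le\frac{c\pi N^{-s}}K\le\frac{2\pi c}{\sqrt n}.
$$

Finally, $N^{1-s}\asymp\min\{1,(B^2/n)^{(s-1)/(2s)}\}$. The larger of the two lower bounds is the stated rate. $\square$

### S1.4 Proof of Theorem 3

**Upper bound.** Put $y=r_\alpha+r_\lambda$. The function $F$ is nondecreasing and satisfies $F(u,2v)\le2F(u,v)$. Hence $F(r_\gamma,y)\le2F(r_\gamma,r_\alpha)+2F(r_\gamma,r_\lambda)$. Define $h$ by

$$
h^2=\max\{(B^2/n)^{1/3},\,F(r_\gamma,y)\}.
$$

If $h>1$, use the estimator $0$. Otherwise it suffices to obtain risk at most $C(h^2+r_\alpha r_\lambda)$. Note that $B/(h\sqrt n)\le h^2$. We apply Proposition 1, with $\beta=2$, in three cases.

- If $F(r_\gamma,y)=(Br_\gamma)^{2/3}$, use $\hat\theta_{\rm reg}$.
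- If $F(r_\gamma,y)=(By)^{2/3}$, use $\hat\theta_h$. Here $r_\alpha\le y\le h^3/B$, so $W\le2B/h$. Both $yW$ and $W/\sqrt n$ are at most $2h^2$.
- If $F(r_\gamma,y)=(Br_\gamma y)^{1/2}$, use $\hat\theta_h$. Here $Br_\gamma y/h^2\le h^2$. Since $n^{-1/2}\le r_\gamma$, we also have $W/\sqrt n\le h^2+Br_\alpha r_\gamma/h^2\le2h^2$.

**Lower bound.** It suffices to obtain each of the four terms, truncated at one. The first follows from Theorem 2, because $R_n$ is nondecreasing in the error bounds.

*The terms $F(r_\gamma,r_\lambda)$ and $F(r_\gamma,r_\alpha)$.* Let $y$ now denote $r_\lambda$ or $r_\alpha$, and suppose $y>0$. Put

$$
p=\min\{1,F(r_\gamma,y)\},\qquad K=\Big\lfloor\frac B{2p}\Big\rfloor\ge\frac B{4p},\qquad \tau=\frac12\min\Big(1,\frac y{\sqrt p}\Big).
$$

The definition of $F$ gives $p^{3/2}\le By$, $p^{3/2}\le Br_\gamma$ and $p^2\le Br_\gamma y$. Therefore

$$
\frac1{8K\tau}\le\frac1B\max\Big(p,\frac{p^{3/2}}y\Big)\le1,\qquad \frac{\sqrt p}{8K\tau}\le\frac1B\max\Big(p^{3/2},\frac{p^2}y\Big)\le r_\gamma. \tag{9}
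$$

Divide the dose interval into $K$ equal bins with centers $t_j$. For $t$ in bin $j$, put $D(t)=2K(t-t_j)$. Then $|D|\le1$ and $\int_0^1D\,dt=0$.

Under the null, $X$ and $A$ are independent and uniform on $[0,1]$, and $\gamma=0$. The mediator is $M=(J,V)$, where $V$ is an independent fair sign. If $X\le p$, then $J$ is the bin containing the dose. If $X>p$, then $J=1$. The nuisance estimators are the null functions.

Divide $[0,p]$ into $2n^2$ equal intervals. Let $\xi(x)$ be an independent fair sign on each interval, and let $\xi(x)=0$ for $x>p$. Perturb the null as follows.

- For the term with $r_\lambda$, set $\zeta=\xi(x)$ and multiply $f$ by $1+\tau\zeta D(t)$.
- For the term with $r_\alpha$, set $\zeta=v\,\xi(x)$ and multiply $\alpha\{t,(j,v),x\}$ by $1+\tau\zeta D(t)$.

Each operation yields a conditional density. In both cases, put

$$
\gamma\{t,(j,v),x\}=\frac18\Big\{\mathbb 1(x\le p)(t-t_j)-\frac{\zeta}{2K\tau}\Big\}.
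$$

We check that these models are admissible.

- The function $\gamma$ is affine in $t$ with slope at most $1/8$, and (9) gives $|\gamma|\le5/8$. Hence $\gamma\in\Gamma_s$.
- We have $1/2\le f\le3/2$. Both $S(\alpha)$ and $S(\hat\alpha)$ are at most $1+3pK/2\le1+3B/4\le B$.
- Where $\alpha>0$, we have $|\gamma|\le\mathbb 1(x\le p)/(8K\tau)$. By (9), $\|\gamma\|_\alpha\le r_\gamma$.
- The perturbed density has error at most $\tau\sqrt p\le y$. For the Hellinger error, this uses $|\sqrt{1+u}-1|\le|u|$. The other density has error zero.

Every alternative has $\theta_0=p/8$. At an observation with $X\le p$, its likelihood ratio with respect to the null is

$$
\{1+\tau\zeta D(A)\}\Big[1+\frac Y{16K}\Big\{D(A)-\frac\zeta\tau\Big\}\Big].
$$

The average of this expression over $\zeta=\pm1$ is exactly one. Lemma 2(b) gives the lower bound $p/32$.

*The term $r_\alpha r_\lambda$.* Under the null, let $X$ and $A$ be independent and uniform on $[0,1]$, let $M$ be an independent fair sign, and let $\gamma(t,m,x)=tm$. The nuisance estimators are again the null functions, and $\theta_0=0$.

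Let $\xi$ be as above with $p=1$. Let $D(t)$ now equal $1$ on $[0,1/2]$ and $-1$ on $(1/2,1]$. Put $\tau=r_\lambda/2$ and $\tau'=r_\alpha/2$. Keep $\gamma$ unchanged, and set

$$
f=1+\tau\xi D,\qquad \alpha=\frac12\Big(1+\frac{m\tau'\xi D}f\Big).
$$

Since $f\ge1/2$, the two errors are at most $r_\lambda$ and $r_\alpha$. Since the mediator is binary, $S(\alpha)\le2$. The likelihood ratio is $1+(\tau+M\tau')\xi D(A)$, which averages to one. For every choice of signs,

$$
\theta_0=\frac{\tau'}2\Big(\frac1{1+\tau}-\frac1{1-\tau}\Big)=-\frac{\tau\tau'}{1-\tau^2}.
$$

Lemma 2(b) gives the lower bound $r_\alpha r_\lambda/16$. $\square$

### S1.5 Proof of Proposition 2

Condition on nuisance estimators satisfying Assumption 4. All bounds below are uniform over such estimators.

By (6) and Markov's inequality, the set $\{0<|t-\sigma|\le2h\}$ has $\hat\alpha$-mass at least $3/4-h^2$. Since $\int|\alpha-\hat\alpha|\le2r_\alpha$, its $\alpha$-mass is eventually at least $1/2$. On this set $|w|\ge1/h$. Hence

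$$
V:=\operatorname{var}(U)\ge\mathbb E\operatorname{var}(U\mid A,M,X)\ge\frac1{Ch^2}.
$$

Also $\|U\|_\infty\le CB/h^2$, so

$$
\frac{\|U\|_\infty^2}{nV}\le\frac{CB^2}{nh^2}\to0.
$$

This implies Lindeberg's condition. By Chebyshev's inequality it also gives $\hat V/V\to1$ in probability, because $\mathbb E(U-\mathbb EU)^4\le4\|U\|_\infty^2V$. By Proposition 1, the bias is $o\{1/(\sqrt nh)\}=o(\sqrt{V/n})$. Slutsky's theorem completes the proof. $\square$

### S1.6 Proof of Theorem 4

Constants in this proof may depend on $\phi$. Let $\bar m$ be the average of the coordinates of $m$, and let $\alpha_t$ be the density of $\mathcal N(t\mathbf 1_d,I_d)$. In model (3), $\bar M-A\sim\mathcal N(0,1/d)$. Differentiation under the integral shows that $\psi_0\in C^1$ and $|\partial_2^2\psi_0|\le2d$.

**Part 1, lower bound.** Choose $0<\delta<\delta'<\delta_\phi$ with $\limsup d^{-1}\log n<\delta^2/2$. Some $u$ vanishes on $T_{\delta'}$ and has $\phi(u)\ne0$. Approximate $u$ in $C^1$ by a polynomial. Multiply this polynomial by a smooth function of $t-t'$ that is zero on $[-\delta,\delta]$ and one outside $[-\delta',\delta']$. Multiply also by a smooth, compactly supported function of $t'$ that equals one on $[0,1]$.

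These multiplications leave $u$ unchanged and are continuous on $C^1([0,1]^2)$. We thus obtain a smooth function $u_*$ on $[0,1]\times\mathbb R$, with bounded derivatives, such that $u_*=0$ for $|t-t'|\le\delta$ and $\phi(u_*)\ne0$.

Compare $\gamma=0$ with $\gamma(t,m)=c\,u_*(t,\bar m)$, where $c>0$ is small enough that $\gamma\in\Gamma_s$. Under the alternative, with $Z$ standard normal,

$$
\psi_0(t,t')=c\,\mathbb E\,u_*(t,t'+Z/\sqrt d).
$$

This converges to $cu_*$ in $C^1$, so $\phi(\psi_0)\to c\phi(u_*)\ne0$. The two outcome laws differ only when $|\bar M-A|>\delta$. The total variation distance between the samples is therefore at most $2ne^{-d\delta^2/2}\to0$. Apply Lemma 2.

**Part 1, upper bound.** Choose $\delta>\delta_\phi$ and $\epsilon>0$ with

$$
\liminf d^{-1}\log n>(\delta+2\epsilon)^2/2+\epsilon^2. \tag{10}
$$

Take a smooth cutoff that equals one on $T_{\delta'}$ for some $\delta'\in(\delta_\phi,\delta)$ and vanishes outside $T_\delta$. Multiplying $u$ by it does not change $\phi(u)$. Hence $|\phi(u)|\le C\sup_{T_\delta}(|u|+|\nabla u|)$. By the Hahn–Banach and Riesz representation theorems, there are finite signed measures $\nu_0,\nu_1,\nu_2$ on $T_\delta$ with

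$$
\phi(u)=\int u\,d\nu_0+\int\partial_1u\,d\nu_1+\int\partial_2u\,d\nu_2.
$$

Put $b=e^{-d\epsilon^2/2}$. Define $\phi_b$ by replacing each derivative with a one-sided difference quotient of step $\sqrt b$ that stays in the square. Then

$$
|\phi_b(\psi_0)-\phi(\psi_0)|\le C\{b^{\min(s-1,1)/2}+d\sqrt b\}\to0.
$$

Let $I_t$ be $[t,t+b]$ for $t\le1/2$ and $[t-b,t]$ otherwise. Define

$$
\hat\psi(t,t')=\frac1{nb}\sum_{i=1}^n\mathbb 1\big(A_i\in I_t,\ |\bar M_i-t'|\le\epsilon\big)\frac{\alpha_{t'}(M_i)}{\alpha_{A_i}(M_i)}\,Y_i.
$$

Its bias is at most $Lb+2e^{-d\epsilon^2/2}=(L+2)b$. The density ratio equals $\exp[d\{(\bar M_i-A_i)^2-(\bar M_i-t')^2\}/2]$. For large $d$ and $|t-t'|\le\delta+\sqrt b$, it is at most $\Lambda=e^{d(\delta+2\epsilon)^2/2}$ on the indicated event. The ratio has conditional mean one given $A_i$, so $\operatorname{var}\{\hat\psi(t,t')\}\le\Lambda/(nb)$. Therefore

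$$
\mathbb E|\phi_b(\hat\psi)-\phi_b(\psi_0)|\le C\big(\sqrt b+b^{-1}\sqrt{\Lambda/n}\big).
$$

This tends to zero by (10), uniformly over the model.

**Part 2.** The functional $\phi_0$ is a direct effect with reach zero. Conversely, let $\phi$ be a direct effect with reach zero, and let $u\in C^1$. Write $u(t,t')=u_0(t,t')+u_1(t)+u_2(t')$, where

$$
u_1(t)=u(0,0)+\int_0^t\partial_1u(v,v)\,dv,\qquad u_2(t')=\int_0^{t'}\partial_2u(v,v)\,dv.
$$

Both $u_0$ and its gradient vanish on the diagonal. Hence $|\nabla u_0|=o(1)$ and $|u_0|=o(\delta)$ uniformly on $T_{2\delta}$ as $\delta\to0$.

Let $\chi$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Then $\chi\{(t-t')/\delta\}u_0\to u_0$ in $C^1$. Each of these functions vanishes on $T_\delta$, so $\phi(u_0)=0$. The two requirements on a direct effect now give $\phi(u)=u_1(1)-u_1(0)=\phi_0(u)$.

Any other direct effect has positive reach. Construct $u_*$ as in Part 1, for some $0<\delta<\delta_\phi$. Let $M^{(t)}$ be uniform on $[t-\epsilon,t+\epsilon]$ with $\epsilon<\delta$, so that $S(\alpha)=1+1/(2\epsilon)$. The regressions $0$ and $cu_*(t,m)$ give the same observed law, and both surfaces are smooth. As $\epsilon\to0$, the second surface converges to $cu_*$ in $C^1$. For small $\epsilon$, the two values of $\phi(\psi_0)$ therefore differ.

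**Part 3.** By (2), we may take $B=4\sqrt d$. Theorem 2 then gives consistency when $n/d\to\infty$.

Suppose instead that $n/d$ is bounded along a subsequence. Take $\gamma(t,m)=c\sin(t-\bar m)$. Then $\theta_0=ce^{-1/(2d)}$ and $\|\gamma\|_\alpha^2\le c^2/d$. For a small fixed $c$, Lemma 2(a) bounds the risk away from zero along the subsequence. $\square$

### S1.7 Proof of Corollary 1

If $d^3>n$, use the estimator $0$. Otherwise, estimate each coordinate of $\vartheta$ from the first $n$ observations by a partitioning estimator. For a bounded Lipschitz regression function on $[0,1]$ with bounded noise variance, this estimator has mean integrated squared error $O(n^{-2/3})$ (Györfi et al., 2002, Theorem 4.3).

Project each estimate in $L_2[0,1]$ onto the closed convex set of $1$-Lipschitz functions bounded by one. This does not increase its error. Let $\hat\alpha$ be the density of $\mathcal N\{\hat\vartheta(t),I_d\}$. By (2), both $S(\alpha)$ and $S(\hat\alpha)$ are at most $B=4\sqrt d$.

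Take $\hat\gamma=0$, $\hat\lambda=1$ and $h^3=dn^{-1/3}$. The realized Hellinger error $r_\alpha$ satisfies

$$
\mathbb Er_\alpha^2\le\frac14\,\mathbb E\int_0^1|\hat\vartheta-\vartheta|^2\,dt\le Cdn^{-2/3}\le\frac{Ch^6}{B^2}.
$$

Apply Proposition 1 to the other $n$ observations, conditionally on the first $n$, and take expectations. Since $B/\sqrt n\le4h^3$, we obtain

$$
\mathbb E|\hat\theta_h-\theta_0|\le C\,\mathbb E\Big[h^2+(r_\alpha+n^{-1/2})\Big(\frac Bh+\frac{Br_\alpha}{h^2}\Big)\Big]\le Ch^2=C(d^3/n)^{2/9}.\qquad\square
$$
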